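# Exact Worst-Case Exponents for Maximum Monomial Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum monomial agreement (MMA), the pricing problem in boosting over conjunctions, asks for the best of the $3^N$ monomials on $N$ binary features. We prove, with no complexity assumption, that every linear programming formulation of MMA, and every member of a broad class of branch-and-bound methods, has worst-case size $3^{N-o(N)}$, although the input has at most $2^N$ points. For the one-sided agreement objective, we determine the exact exponent in these models for every exponential dataset size and every finite attribute type, and give a matching algorithm. We also show that, on a range of dataset sizes, the inseparability bound of Eckstein and Goldberg solves MMA exponentially faster than any method in the class can solve the one-sided problem. An improvement on our lower-bound exponents by an unrestricted algorithm would give a $(2-\delta)^n$ algorithm for satisfiability with clauses of unbounded width.

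## 1 Problem Statement and Introduction

Let $X\subseteq\{0,1\}^N$ be a dataset of $M$ points. Each $x\in X$ has a net weight $w(x)$: the weight of its positive observations minus that of its negative ones. A monomial covers a subcube $B$, and we write $w(B)=\sum_{x\in X\cap B}w(x)$. The *maximum monomial agreement* (MMA) problem is to maximize $|w(B)|$. The *one-sided* problem is to maximize $w(B)$, which amounts to finding the conjunction of least weighted classification error.

We study the one-sided problem for general attributes. Fix an alphabet $\Sigma$ of size $q\ge2$ and a family $\mathcal R$ of nonempty subsets of $\Sigma$ that contains $\Sigma$ and all singletons. A *box* is a product $R_1\times\cdots\times R_N$ with every $R_j\in\mathcal R$, and $X\subseteq\Sigma^N$. Monomials are the case $q=2$. Taking $\mathcal R$ to be the intervals gives rules on binned numerical data, and the $N$-dimensional maximum subarray problem.

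MMA is the column generation subproblem of LP-Boost [4] over monomials, whose master program has $2\cdot3^N$ columns. Goldberg and Shan [12] solved it by branch and bound. Eckstein and Goldberg [6] strengthened the bound by cancelling observations that the remaining features cannot separate. Their evidence is experimental, and their worst-case estimate is the full tree, of order $3^N$. This leaves open whether a better bound, branching rule or formulation can avoid enumeration.

We answer this question. With logarithms in base 2, define for $0<\mu\le\log q$

$$E(\mu)=\sup_{\pi}\ \min_{0\le\rho\le1}\Big\{\rho\mu+\log\sum_{R\in\mathcal R:\ \pi(R)>0}\pi(R)^\rho\Big\},\tag{1}$$

where $\pi$ ranges over distributions on $\Sigma$. This function is nondecreasing and 1-Lipschitz, and $E(\log q)=\log|\mathcal R|$. For monomials the uniform $\pi$ is best. Writing $H$ for entropy,

$$E(\mu)=\begin{cases}1+\mu,&\mu\le1/2,\\ \mu+H(\mu),&1/2\le\mu\le2/3,\\ \log3,&\mu\ge2/3.\end{cases}$$

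Our results are as follows.

- For $M\le2^{\mu N}$, the one-sided problem is solvable in time $O^*(2^{E(\mu)N})$. Linear formulations, and the branch-and-bound schemes of Section 2.3, need size $2^{(E(\mu)-o(1))N}$ (Theorems 2.1 and 3.6).
- For MMA they need size $3^{N-o(N)}$. In particular, the set of ensemble predictions over which LP-Boost optimizes has no substantially smaller linear description than its list of columns. The bound $2^NM$ for small datasets is tight as well (Theorem 3.6).
- For $\mu<\frac12\log3\approx0.792$, the bound of [6] solves MMA in time $O^*((3-\delta)^N)$ (Theorem 2.2). For $2/3\le\mu<\frac12\log 3$, the absolute value therefore makes the problem exponentially easier for branch and bound.

Here $O^*$ hides factors polynomial in $N$ and the bit length of the weights.

Exponential lower bounds are known for extended formulations [8], following Yannakakis [22], and there are strong lower bounds for general branch-and-bound trees [5, 11]. These do not determine the exponents above. The closest unconditional result is that of Kwan, Sauermann and Zhao [16], who construct low-dimensional polytopes whose extension complexity is almost their number of vertices. We use their idea of squaring a polynomial that vanishes on a residue class of inner products, and a version of Sgall's intersection theorem [20], on which they rely. Our main new step is to realize every low-degree polynomial on faces of the agreement problem with arbitrarily little loss in the exponent.

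Conditional lower bounds are known for weighted boxes and subarrays in fixed dimension [1, 21]. Komarath and Saurabh [15] obtained base 3 for hazard detection, another search over subcubes, from the Strong Exponential Time Hypothesis. Recent preprints [3, 17] report subexponential algorithms for bounded-width satisfiability, which would remove that hypothesis as a source of evidence. Our main results use no hypothesis, and our one reduction (Theorem 3.7) starts from unbounded width.

## 2 Branch and bound

### 2.1 The number of nonempty boxes

The function (1) resembles Gallager's random coding exponent [10]. It counts the boxes that can meet a dataset.

**Theorem 2.1.** *If $M\le2^{\mu N}$, at most $(N+1)^{2q}2^{E(\mu)N}$ boxes meet $X$. Their weights can all be computed in time $O^*(2^{E(\mu)N})$.*

*Proof.* Group the points of $X$ by the empirical distribution $\pi$ of their coordinates. There are at most $(N+1)^q$ groups. Fix one, and let $T$ be the set of all vectors with empirical distribution $\pi$. The standard estimate for types gives $\pi^N(T)\ge(N+1)^{-q}$.

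Put $z(B)=2^{\mu N}\pi^N(B)$. By symmetry, each point of $T$ lies in the same number $\lambda$ of boxes with $z(B)<1$, and
$$\sum_{z(B)<1}z(B)\ge2^{\mu N}\lambda\,\pi^N(T).$$
For every $\rho\in[0,1]$, the number of boxes meeting the group is therefore at most
$$|\{B:z(B)\ge1\}|+2^{\mu N}\lambda\le(N+1)^q\sum_B\min\{1,z(B)\}\le(N+1)^q\Big(2^{\rho\mu}\sum_{\pi(R)>0}\pi(R)^\rho\Big)^N.$$
Minimizing over $\rho$ proves the first claim.

For $j=0,\dots,N$, tabulate the weights of those boxes
$$R_1\times\cdots\times R_j\times\{x_{j+1}\}\times\cdots\times\{x_N\}$$
that meet $X$. Table $0$ is the input. Each entry contributes to at most $|\mathcal R|$ entries of the next table, and sorting collects the contributions. The first claim bounds the size of every table. □

All other boxes have weight zero, so this solves both problems. The procedure is Yates's algorithm with empty entries trimmed, as in [2]. For monomials it also runs in time $O^*(2^NM)$, since each point lies in $2^N$ subcubes.

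### 2.2 The inseparability bound

Consider the ternary branching of [6], with the features taken in a fixed order. A subproblem at depth $j$ is a string $c\in\{0,1,*\}^j$, where $*$ marks an excluded feature. Its inseparability classes are indexed by $y\in\{0,1\}^{N-j}$ and have net weights $w(c,y)$. The bound of [6] is
$$b(c)=\max\Big\{\sum_y\big(w(c,y)\big)_+,\ \sum_y\big(-w(c,y)\big)_+\Big\}.\tag{2}$$
We store the class weights with each subproblem, so that processing it costs $O^*(2^{N-j})$.

**Theorem 2.2.** *For every $\mu<\frac12\log3$ there is a $\delta>0$ such that best-first search with the bound (2) solves MMA in time $O^*((3-\delta)^N)$ whenever $M\le2^{\mu N}$.*

*Proof.* The case $w=0$ is trivial, so scale the optimum to 1. Fix $j$ and $y$. Let $u(x)=w(x,y)$ for $x\in\{0,1\}^j$, and let $\hat u$ be its orthonormal Walsh transform. For $t\ge1$, put
$$W(t)=\sum_{S\subseteq\{1,\dots,j\}}\hat u(S)^2\,t^{j-|S|}.$$

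Choose the symbols of $c$ independently: $*$ with probability $\sigma=(t-1)/(t+3)$, and otherwise a uniform bit. In one coordinate, the matrix of probabilities that two given bits are both covered has diagonal entries $(1+\sigma)/2$ and off-diagonal entries $\sigma$. Its eigenvalues are $2t/(t+3)$ and $2/(t+3)$. Hence
$$W(t)=\Big(\frac{t+3}2\Big)^j\,\mathbb E\,w(c,y)^2\le\Big(\frac{t+3}2\Big)^N.$$
In particular $W(3)=\sum_cw(c,y)^2$. Also $W(1)=\sum_xu(x)^2\le M$, because single points are subcubes.

For $0<\theta<1$ and $t=3^{1/(1-\theta)}$, Hölder's inequality gives
$$\sum_cw(c,y)^2\le W(1)^\theta W(t)^{1-\theta}\le\zeta(\theta)^N,\qquad \zeta(\theta)=2^{\theta\mu}\Big(\frac{t+3}2\Big)^{1-\theta}.$$
We have $\zeta(0)=3$ and $(\log\zeta)'(0)=\mu-\frac12\log3<0$. Fix $\theta$ with $\zeta=\zeta(\theta)<3$.

At depth $N-h$, Cauchy–Schwarz gives $b(c)^2\le2^h\sum_yw(c,y)^2$. Summing over $c$ shows that at most $4^h\zeta^N$ subproblems at that depth have $b(c)\ge1$.

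Best-first search branches only on subproblems with $b(c)\ge1$. Indeed, until the incumbent is optimal the queue contains such a subproblem, and afterwards all others are fathomed.

The work down to depth $N-h$ is $O^*(3^{N-h}2^h)$. Each subtree rooted at that depth costs $O^*(3^h)$. The total is
$$O^*\big(3^N(2/3)^h+12^h\zeta^N\big).$$
Take $h=\lfloor\gamma N\rfloor$, where $\gamma>0$ satisfies $12^\gamma\zeta<3$. □

### 2.3 Certificates of optimality

Let $\mathcal S$ be the set of solutions. For the one-sided problem, a solution $s$ is a box and $v_s\in\{0,1\}^X$ is its coverage vector. For MMA, a solution is a subcube with a sign and $v_s$ is its signed coverage vector. In both cases the optimum is $\mathrm{opt}(w)=\max_sw\cdot v_s$.

We allow all $w\in\mathbb R^X$. These arise from nonnegative weights on one fixed labelled dataset, which lists each point once with each label.

**Definition 2.3.** *A* dictionary *is a set of nonnegative functions on $\mathcal S$ with at most $2^{N^{6/5}}$ distinct supports. A* certificate of length $t$ *for $w$ is an identity*
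$$\mathrm{opt}(w)-w\cdot v_s=\sum_{i=1}^t\lambda_id_i(s)\qquad\text{for all }s\in\mathcal S,\tag{3}$$
*with $\lambda_i>0$ and $d_i$ in the dictionary. We write $\mathrm{cert}(X)$ for the least $t$ such that some dictionary gives every $w$ a certificate of length at most $t$.*

A *branch-and-bound scheme* for $X$ is a family of subproblems $\Pi\subseteq\mathcal S$, each with a linear relaxation. The relaxation is a polyhedron, possibly in additional variables, whose projection contains $v_s$ for all $s\in\Pi$. The scheme may depend on $X$ but not on $w$. It may have up to $2^{N^{6/5}}$ subproblems and inequalities in all.

A run on $w$ ends with a partition of $\mathcal S$ into subproblems whose bounds are at most $\mathrm{opt}(w)$. Its *work* is the number of these subproblems plus the number of nonzero dual multipliers used to prove their bounds. Branching decisions, incumbents and the choice of cuts among the available inequalities are free, and may depend on $w$ in any way.

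The bound of [6] fits this description under all the branching rules considered there. There are $4^N$ subproblems for each sign. The relaxation has one variable in $[0,1]$ for each inseparability class, and its values for the two signs are the two sums in (2). The additional dominance rule of [6] never applies when $X=\{0,1\}^N$.

**Theorem 2.4.** *For large $N$, $\mathrm{cert}(X)$ is a lower bound on:*

*(a) the number of inequalities in any linear program whose feasible set projects onto $\mathrm{conv}\{v_s\}$;*

*(b) the worst-case work of any branch-and-bound scheme;*

*(c) the number of blocks in any semidefinite formulation of $\mathrm{conv}\{v_s\}$ with blocks of order at most $N^{1/6}$.*

*Proof.* The indicators of single solutions show that $\mathrm{cert}(X)\le|\mathcal S|=2^{O(N)}$. In (a) and (c) we may thus assume that there are at most $|\mathcal S|$ inequalities or blocks.

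(a) Fix a lift of each $v_s$. The slacks of the inequalities at these lifts form a dictionary, and linear programming duality gives (3).

(b) For each subproblem $\Pi$, take its indicator and the slacks of its relaxation, extended by zero outside $\Pi$. Duality gives (3) on each subproblem of the final partition. The indicator absorbs the difference between the bound and $\mathrm{opt}(w)$. Add these identities.

(c) By the factorization theorem of [13], there are positive semidefinite matrices $A_i(s)$, one for each block, such that the slack of every supporting inequality has the form $\sum_i\langle A_i(s),\Lambda_i\rangle$ with $\Lambda_i\succeq0$. As in [7], we consider only supports.

Let $V$ be the span of the ranges of those $A_i(s)$ with $\langle A_i(s),\Lambda_i\rangle=0$. The zero set of the $i$th term is exactly $\{s:\operatorname{range}A_i(s)\subseteq V\}$, and at most $N^{1/6}$ solutions suffice to span $V$. Only $2^{O(N^{7/6})}$ supports are therefore possible. □

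Part (c) includes second-order cone formulations, which can be written with blocks of order 2.

## 3 Lower bounds

We first find faces of the problem that contain nearly as many solutions as Theorem 2.1 allows. We then show that their subfaces carry all low-degree polynomials, and finally choose a polynomial that has no short certificate.

### 3.1 Faces with a product structure

A *face* is a subset of $\mathcal S$ obtained by keeping the maximizers of one weight vector, then the maximizers of a second among these, and so on. A function on a face is *linear* if it has the form $s\mapsto w\cdot v_s$.

**Definition 3.1.** *Let $\mathcal F$ be a finite set and $\kappa\in\{2,3\}$. Let $\Psi$ be a set of maps from $\mathcal F$ to the $\kappa$th roots of unity that separates the elements of $\mathcal F$. A sequence of datasets $X_r$ is an* $\mathcal F$-product *if $\mathcal F^r$ splits into $O(r)$ classes, each identified with a face, such that on each class every function*
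$$(B_1,\dots,B_r)\mapsto\operatorname{Re}\Big(\alpha\prod_{i\in J}\psi_i(B_i)\Big),\qquad\alpha\in\mathbb C,\quad\psi_i\in\Psi,\quad|J|\le r^{2/3},\tag{4}$$
*is linear.*

We call the $r$ positions *blocks*. A function (4) takes only one reading from each block. This reflects the fact that an observation tests only one point of each block.

**Lemma 3.2.** *There are $\mathcal F$-products in the following cases.*

*(a) For the one-sided problem, given a nonempty $\Gamma\subseteq\Sigma^m$: here $\mathcal F$ is the set of boxes of $\Sigma^m$ containing exactly one point of $\Gamma$, with $N=mr$ and $M\le2^{o(r)}|\Gamma|^r$.*

*(b) For MMA: here $|\mathcal F|=2^{m+1}-2$, with $N=mr$ and $M\le2^{r+o(r)}$.*

*(c) For MMA: here $|\mathcal F|=3$, with $N=r$ and $X=\{0,1\}^N$.*

*Proof.* (a) Let $X$ consist of the points of $(\Sigma^m)^r$ with at most $r^{2/3}$ blocks outside $\Gamma$. It has the stated size.

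Number the elements of $\Gamma$, and call the sum of the numbers in a word of $\Gamma^r$ its *checksum*. Fix an attainable checksum. Give weight $1$ to the words with that checksum, weight $-|\Gamma|^r$ to the other words of $\Gamma^r$, and weight zero to all remaining points.

A box meets $\Gamma^r$ in a product set. If that set has more than one element, it has two that differ in exactly one block. Their checksums differ, so the box has negative weight. The maximizers are therefore exactly the boxes in $\mathcal F^r$ whose unique word has the chosen checksum. These are our classes.

Let $\Psi$ consist of the maps $\psi_y(B)=1-2[y\in B]$ for $y\in\Sigma^m$. Given $J$ and points $(y_i)_{i\in J}$, put weight 1 on every point that equals $y_i$ in block $i\in J$ and lies in $\Gamma$ in the other blocks. A box in $\mathcal F^r$ then has weight $\prod_{i\in J}[y_i\in B_i]$. Each function (4) is a linear combination of such products.

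(b) Use the same $X$ and $\Psi$ with $\Gamma=\{0^m,1^m\}$. Exactly $2^{m+1}-2$ subcubes contain one of these points and not the other. Let $u$ be $+1$ at $0^m$, $-1$ at $1^m$, and zero elsewhere.

Maximizing the weight vector $\pm u^{\otimes r}$ leaves each $B\in\mathcal F^r$ with the sign $\pm\prod_iu(B_i)$. Next, maximizing the indicator of $\Gamma^r$ keeps the solutions with positive sign. The two choices of $\pm$ give two classes that partition $\mathcal F^r$. Linearity follows as in (a).

(c) Write $*$ as $2$, so that subcubes $B_c$ are indexed by $c\in\mathbb Z_3^N$. Let $n_2(c)$ count the 2s in $c$, and put
$$F_w(c)=(-1)^{n_2(c)}w(B_c).$$
This function sums to zero on every axis-parallel line of $\mathbb Z_3^N$. Conversely, a real function $F$ with this property equals $F_w$, where $w$ is its restriction to $\{0,1\}^N$. This follows by induction on $n_2(c)$. After relabelling signs, the solutions are pairs $(\pm,c)$ with values $\pm F_w(c)$.

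Let $\omega=e^{2\pi i/3}$ and fix $a\in\mathbb Z_3$. For all $J$ and $\alpha$, the function
$$\operatorname{Re}\Big(\alpha\,\omega^{c_1+\dots+c_N-a}\prod_{i\in J}\omega^{c_i}\Big)\tag{5}$$
has zero line sums, since every $c_i$ has coefficient 1 or 2 in the exponent.

For $J=\emptyset$ and $\alpha=1$, its values are $1$ and $-1/2$. Its maximizers are thus the pairs $(+,c)$ with $\sum_ic_i=a$. On this face, (5) reduces to (4) with the single map $\psi(c_i)=\omega^{c_i}$. □

A random choice of $\Gamma$ in (a) attains the exponent (1).

**Lemma 3.3.** *As $m\to\infty$, there are sets $\Gamma\subseteq\Sigma^m$ with $|\Gamma|\le2^{\mu m}$ and $|\mathcal F|\ge2^{(E(\mu)-o(1))m}$.*

*Proof.* Fix $\pi$, and let $\rho$ attain the minimum in (1). Let $\xi(R)$ be the distribution proportional to $\pi(R)^\rho$ on the sets with $\pi(R)>0$. Put $I=-\sum_R\xi(R)\log\pi(R)$.

The expression in braces in (1) equals $H(\xi)+\rho(\mu-I)$, and its derivative in $\rho$ is $\mu-I$. By the optimality conditions on $[0,1]$, the minimum is
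$$H(\xi)+\min\{0,\mu-I\}.$$

Round $m\xi$ to an integer composition with the same support. There are $2^{(H(\xi)-o(1))m}$ boxes with this composition. All have the same $\pi^m$-measure $\beta=2^{-(I+o(1))m}$.

Form $\Gamma$ from $T=\lfloor\min\{2^{\mu m},1/\beta\}\rfloor$ independent samples from $\pi^m$. Each of these boxes receives exactly one sample with probability
$$T\beta(1-\beta)^{T-1}\ge\tfrac16\min\{1,2^{\mu m}\beta\}.$$
Take expectations, and then let $\pi$ approach the supremum. □

### 3.2 Simulating polynomials

To take several readings from one block, we recover them from disjoint sets of other blocks. This is the idea of batch codes [14]. The use of an incidence structure without short cycles follows [18].

**Lemma 3.4.** *Take an $\mathcal F$-product and a constant $0<\gamma<\log|\mathcal F|$. Let $P$ be a large prime, $r=P^3$ and $n=\lfloor\gamma r\rfloor$. There are an injection $z\mapsto s(z)$ from $\{0,1\}^n$ to $\mathcal S$ and a partition of $\{0,1\}^n$ into $2^{o(n)}$ parts with the following property.*

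*For every part $Z$ and every polynomial $g$ of degree at most $n^{1/4}$, some weight vector $w$ has all its optimal solutions in $s(Z)$ and satisfies*
$$w\cdot v_{s(z)}=g(z)+\text{constant}\qquad(z\in Z).$$

*Proof.* Choose a constant $e$ with $\lfloor e\log|\mathcal F|\rfloor>\gamma e$. Divide the blocks into groups of size $e$, with possibly one smaller group. Distribute the $n$ bits among the groups, and let each group encode its own bits injectively. This defines $s(z)\in\mathcal F^r$. Put $k=\lfloor n^{1/4}\rfloor$ and $K=\kappa|\Psi|ek$.

Identify the blocks with the points of $\mathbb F_P^3$. Give each $\psi\in\Psi$ its own $K$ directions of the form $(1,\lambda,\lambda^2)$. This is possible because $K=O(r^{1/4})=o(P)$. For every line $L$ in a direction belonging to $\psi$, record
$$\sigma_L=\prod_{i\in L}\psi(B_i).\tag{6}$$
There are $O(KP^2)=o(r)$ such lines. Partition the strings $z$ according to the class of $s(z)$ and its recorded values. This gives $2^{o(n)}$ parts.

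Fix a part $Z$. On its class, the function
$$\sum_L\operatorname{Re}\Big(\sigma_L^{-1}\prod_{i\in L}\psi(B_i)\Big)$$
is linear. Its maximizers form the face $\Phi$ on which all the equations (6) hold.

We claim that every real function of at most $ek$ blocks is linear on $\Phi$. For $f\in\mathcal F$,
$$[B_i=f]=\prod_{\psi\in\Psi}\frac1\kappa\sum_{a=0}^{\kappa-1}\Big(\frac{\psi(f)}{\psi(B_i)}\Big)^a.$$
A function of at most $ek$ blocks is therefore a linear combination of products of at most $K$ factors $\psi(B_i)^{-1}$, with repetitions allowed. On $\Phi$, we may substitute
$$\psi(B_i)^{-1}=\sigma_L^{-1}\prod_{j\in L\setminus\{i\}}\psi(B_j)$$
for any of the $K$ lines $L$ through $i$ that belong to $\psi$.

Choose these lines one factor at a time. A previously chosen line $L'$ meets at most one of the $K$ candidate sets $L\setminus\{i\}$. This is clear if $i\in L'$. Otherwise, meeting two candidates would form a triangle, whose three distinct directions lie in a plane. That is impossible by the Vandermonde determinant.

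Fewer than $K$ lines have been chosen at any step, so some candidate avoids them all. The substituted sets are then pairwise disjoint, with total size at most $KP\le r^{2/3}$. Taking real parts leaves a sum of functions (4), which proves the claim.

By the claim, the number of groups holding a valid encoding is linear on $\Phi$. Its maximizers are exactly $s(Z)$. Each monomial of $g$ depends on at most $ek$ blocks, so $g$ is linear on $s(Z)$. To the weight vector representing $g$, add the at most four vectors that define this face, with multipliers large enough to enforce them in order. □

### 3.3 The length of certificates

The next lemma is a version of Sgall's theorem [20]. We include a proof by the method of Frankl and Rödl [9].

**Lemma 3.5.** *For every $\epsilon>0$ there is an $\eta>0$ such that the following holds for large $n$ and $p=\lceil\eta n\rceil$. If $A,S\subseteq\{0,1\}^n$ and the inner products $\langle a,z\rangle$, for $a\in A$ and $z\in S$, miss a residue class modulo $p$, then $|A||S|\le2^{(1+\epsilon)n}$.*

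*Proof.* Assume both sets are nonempty. At the cost of a factor $n+1$, restrict $S$ to its largest Hamming weight class.

We repeatedly modify the pair, keeping both sets nonempty and $S$ of constant weight $u$. Let $\nu$ be the current dimension, and let $Y\subsetneq\mathbb Z_p$ be the current set of residues of inner products. While $\nu>\eta n$, apply one of two steps.

*Complementation.* If $u>(\frac12+\eta)\nu$, restrict $A$ to its largest weight class and complement every vector of $S$. This costs a factor $n+1$ and does not increase $|Y|$.

*Deletion.* Otherwise some coordinate is zero in at least a $\frac12-\eta$ fraction of $S$. Split both sets by that coordinate and delete it, obtaining $A_0,A_1,S_0,S_1$. Put $U=A_0\cup A_1$ and $I=A_0\cap A_1$. Since $|U|\ge|I|$ and $|U|+|I|=|A|$,
$$|U||S_0|+|I||S_1|\ge(\tfrac12-\eta)|A||S|.$$
If $|U||S_0|\ge(1-\eta)(\frac12-\eta)|A||S|$, pass to $(U,S_0)$. Its residues lie in $Y$.

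If not, pass to $(I,S_1)$, for which $|I||S_1|\ge\eta(\frac12-\eta)|A||S|$. Its residues lie in $Y\cap(Y-1)$, which is strictly smaller than $Y$. This second choice thus occurs at most $p$ times.

Each deletion changes $u-\nu/2$ by $1/2$. This quantity is negative after a complementation and exceeds $\eta^2n$ before the next one. Hence there are $O(\eta^{-2})$ complementations.

At the end, the product of the sizes is at most $4^{\eta n}$. The original sets therefore satisfy
$$|A||S|\le(n+1)^{O(\eta^{-2})}\,4^{\eta n}\,\eta^{-p}\,\big((1-\eta)(\tfrac12-\eta)\big)^{-n}.$$
For small $\eta$ and large $n$, this is at most $2^{(1+\epsilon)n}$. □

We now prove the main result. By Theorem 2.4, it applies to linear formulations, small-block semidefinite formulations and branch-and-bound schemes.

**Theorem 3.6.**

*(a) For the one-sided problem with any $\Sigma$, $\mathcal R$ and $0<\mu\le\log q$,*
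$$\max_{|X|\le2^{\mu N}}\mathrm{cert}(X)=2^{(E(\mu)+o(1))N}.$$

*(b) For MMA, $\mathrm{cert}(\{0,1\}^N)=3^{N+o(N)}$.*

*(c) For MMA and every $\epsilon>0$, there are datasets with arbitrarily large $N$ and $M$ for which $\mathrm{cert}(X)\ge2^NM^{1-\epsilon}$.*

*Proof.* For the upper bounds, use the indicator of each solution with nonempty coverage, and one indicator for all the others. Theorem 2.1 counts these.

For the lower bounds, consider the setting of Lemma 3.4 with $N=O(n)$. We show that $\mathrm{cert}(X)\ge2^{n-o(n)}$. Fix a dictionary, a part $Z$ with $|Z|\ge2^{n-o(n)}$, and $0<\epsilon<1/4$. Take $\eta$ and $p$ from Lemma 3.5.

For $a\in\{0,1\}^n$ and $\tau\in\mathbb Z_p$, define
$$f_{a,\tau}(z)=\prod_{\substack{0\le j\le n\\ j\equiv\tau\ (\mathrm{mod}\ p)}}(\langle a,z\rangle-j)^2.$$
This polynomial is nonnegative and has degree at most $2+2/\eta$. It vanishes exactly when $\langle a,z\rangle\equiv\tau$.

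Let $g$ be the product of $t=\lfloor n^{1/4}/(2+2/\eta)\rfloor$ such polynomials, with all parameters independent and uniform. Then $\deg g\le n^{1/4}$.

Call $S\subseteq Z$ *large* if $|S|\ge2^{2\epsilon n}$. For each $\tau$, Lemma 3.5 shows that $f_{a,\tau}$ has no zero in a given large set for at most a $2^{-\epsilon n}$ fraction of the vectors $a$. So $g$ has no zero there with probability at most
$$2^{-\epsilon nt}=2^{-\Omega(n^{5/4})}.$$
The dictionary has only $2^{O(n^{6/5})}$ supports. With probability $1-o(1)$, therefore, $g$ has a zero in $Z$ and in every large set of the form $\{z\in Z:d(s(z))>0\}$ with $d$ in the dictionary.

On the other hand, each fixed $z$ is a zero of $g$ with probability at most $t/p=o(1)$. By Markov's inequality, $g$ is positive on at least half of $Z$ with probability $1-o(1)$. Fix a $g$ with both properties.

Apply Lemma 3.4 to $-g$. Since $g$ has a zero in $Z$,
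$$\mathrm{opt}(w)-w\cdot v_{s(z)}=g(z)\qquad(z\in Z).$$
Every function in a certificate for $w$ must vanish at all the zeros of $g$ in $Z$. Its support in $Z$ is thus not large. These supports must together cover half of $Z$, so the certificate has length at least $|Z|\,2^{-2\epsilon n-1}$. As $\epsilon$ is arbitrary, the claim follows.

Letting $\gamma$ approach $\log|\mathcal F|$ gives $\mathrm{cert}(X_r)\ge|\mathcal F|^{r-o(r)}$ when $r$ is the cube of a prime.

For general $N$, use the largest such $r$ that fits, and append constant coordinates to the data. By the prime number theorem, only $o(N)$ are needed. The optimum is unchanged, since it is positive in our construction and the only possible new coverage vector is zero. The argument above evaluates certificates only at the solutions $s(z)$, which we leave unrestricted in the new coordinates. For (b), give weight zero to the remaining points of the cube.

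Part (a) now follows from Lemmas 3.2(a) and 3.3, applied with a slightly smaller $\mu$, and the continuity of $E$. Part (b) follows from Lemma 3.2(c). For (c), Lemma 3.2(b) gives
$$\mathrm{cert}(X)\ge2^N\,2^{r-o(r)}(1-2^{-m})^r,\qquad M\le2^{r+o(r)}.$$
Take $m$ large. □

### 3.4 Arbitrary algorithms

The same construction limits algorithms outside these models, relative to a satisfiability problem.

**Theorem 3.7.** *Suppose that for some $\epsilon>0$ an algorithm finds optimal solutions either to MMA in time $O^*((3-\epsilon)^N)$, or to the one-sided problem with $M\le2^{\mu N}$ in time $O^*(2^{(E(\mu)-\epsilon)N})$, for some fixed $\Sigma$, $\mathcal R$ and $0<\mu\le\log q$. Then there is a $\delta>0$ such that both of the following take time $O^*((2-\delta)^n)$:*

*(a) maximizing over $\{0,1\}^n$ an integer polynomial of degree at most $n^{1/4}$ with coefficients of polynomial bit length;*

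*(b) deciding a CNF formula with $n$ variables and polynomially many clauses of any width.*

*Proof.* (a) Apply Lemma 3.4 with the least suitable prime, adding $o(n)$ unused variables. Enumerate the classes and the values $\sigma_L$. For each choice, construct $w$ and find an optimal solution. If that solution has the form $s(z)$, evaluate the polynomial at $z$. Every nonempty part contributes a maximizer over that part, so the best value found is the maximum.

The polynomial has $2^{o(n)}$ monomials, and every expansion in Lemmas 3.2 and 3.4 has $2^{o(n)}$ terms. All coefficients lie in $\mathbb Q(\omega)$ and have polynomial bit length. Thus $w$ is rational, has polynomial bit length, and is computed in time $2^{o(n)}M$.

Let $E=\log3$ and $\mu=1$ for MMA, and let $E=E(\mu)$ otherwise. In both cases $\mu<E$. For the one-sided problem, this holds because the uniform $\pi$ makes the expression in (1) at least $\rho\mu+\log(q^{1-\rho}+1)>\mu$ for every $\rho$.

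The total time is therefore $2^{(E-\epsilon')N+o(N)}$, for some $\epsilon'>0$ independent of the product chosen. Lemmas 3.2–3.4 let us take $n/N\ge E-\epsilon'/2$, which proves (a).

(b) Use Schuler's width reduction [19] with $k=\lfloor n^{1/4}\rfloor$. Given a clause longer than $k$, either replace it by its first $k$ literals or set those literals to false. On any branch, the first choice occurs at most once per clause and the second at most $n/k$ times.

This produces $2^{O((n/k)\log n)}=2^{o(n)}$ formulas of width at most $k$. For each, the number of satisfied clauses is a polynomial of degree at most $k$, and (a) applies. □

We know of no algorithm with this running time for either task, but we do not prove that none exists.

Theorem 3.6 shows unconditionally that the method of [6], with its class weights stored, has the best possible worst-case base among the schemes of Section 2.3. The theorem does not cover semidefinite programs with large blocks, or cuts and disjunctions drawn from families larger than that section allows. The exact exponent of MMA at intermediate dataset sizes also remains open. Theorems 2.2 and 3.6 place the density at which base 3 becomes necessary for these schemes between $\frac12\log3$ and $1$.
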